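# Learning Good Interventions in Causal Graphs from the Reward Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Covering interventions let a causal bandit learner find a near-optimal member of a target set $\mathcal A$ by experimenting outside $\mathcal A$, provided that the variables are measured in every experiment. We ask what can be achieved when the variables can be set but only the reward is seen. Consider a known causal graph with $N$ Bernoulli variables, in-degree $d\ge3$ and depth $D\gtrsim d+\log N$. We prove that the minimax simple regret after $T$ rounds, over all such graphs and all target sets, is
$$\widetilde\Theta\Big(\min\Big\{1,\sqrt{2^dN^2D/T}\Big\}\Big).$$
The upper bound uses a randomized intervention whose single bit of feedback tests all the mechanisms of a layer at once. The lower bound uses a graph in which probing one mechanism suppresses the signal from those upstream. The problem becomes exponentially hard if exploration is non-adaptive, if it is confined to $\mathcal A$, or if the graph has one hidden confounder.

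## 1 Introduction

A causal Bayesian network describes a system by a directed acyclic graph and a table of conditional probabilities at each vertex [Pea09]. An intervention fixes some variables and lets the rest follow their tables. In the causal bandit problem of Lattimore et al. [LLR16], the learner knows the graph but not the tables. After $T$ experiments it must recommend an intervention from a target set $\mathcal A$, aiming to maximize the mean of a reward variable. Its expected shortfall is its simple regret.

The set $\mathcal A$ can be exponentially large in the number $N$ of variables, so trying every target is infeasible. For bounded in-degree, Yabe et al. [YHS+18] obtained regret $\widetilde O(\sqrt{N^2\log|\mathcal A|/T})$. Sawarni, Madhavan, Sinha and Barman [SMSB23] observed that a learner often controls more variables during testing than during deployment. They explore outside $\mathcal A$, using the covering interventions of Acharya et al. [ABDK18], and obtain $\widetilde O(\sqrt{N\log|\mathcal A|/T})$ for $T\gtrsim N^3$.

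A covering intervention fixes the parents of many vertices and then *measures* those vertices. Setting and measuring are different abilities. An experimenter may be able to override the internal stages of a pipeline, or silence the genes of a pathway, while recording only the final outcome. The extension in [SMSB23] treats variables that can be neither set nor seen. It does not treat variables that can be set but not seen.

This leads to our question: *does the freedom to explore outside $\mathcal A$ still give polynomial regret when only the reward is observed, and at what rate?* The obstacle is that a table entry can now be learned only under an intervention that lets it affect the reward. Such interventions can be exponentially rare, and their identity depends on the other unknown tables.

### 1.1 Our Contributions

The depth $D$ of a graph is the number of vertices on its longest directed path.

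- We give an algorithm with simple regret $O(\sqrt{2^dN^2D/T}\,\log^2T)$ for every graph of in-degree at most $d$, every target set and every horizon (Theorem 1). No assumption is made on the tables.
- We prove that this is optimal in $2^d$, $N$, $D$ and $T$ simultaneously, up to logarithmic factors, for $d\ge3$ and $D\gtrsim d+\log N$ (Theorem 2). With up to roughly $2^dD^2$ targets, ignoring the graph is already minimax optimal.
- We show that polynomial regret needs adaptivity, needs exploration outside $\mathcal A$, and can be destroyed by one bidirected edge (Theorem 3). Under full observation, none of these three restrictions prevents polynomial regret [YHS+18, SMSB23].

For constant in-degree, finding an $\varepsilon$-optimal target therefore takes $\widetilde\Theta(N^2D/\varepsilon^2)$ experiments in the worst case. On shallow graphs, such as the binary trees in the experiments of [SMSB23], our regret is $\widetilde O(N/\sqrt T)$. This is the order of their full-observation guarantee when $\log|\mathcal A|=\Theta(N)$. On deep graphs, a cubic number of experiments is unavoidable.

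These results concern the number of experiments. Our algorithm solves a non-convex optimization problem, and we do not claim polynomial running time.

### 1.2 Additional Related Work

The closest feedback model is that of *value injection queries*, introduced by Angluin et al. [AACW09] for deterministic circuits. Angluin et al. [AAC+09] learn Boolean probabilistic circuits of constant fan-in and logarithmic depth in this model. Their algorithm runs in polynomial time and is not given the graph. It relies on test paths, whose signal can be severely attenuated in deep circuits. We assume the graph is known, and determine the optimal number of samples as a function of depth.

For general tables and depth, the only published reward-only guarantee we know is the unstructured bound $O(\sqrt{|\mathcal A|/T})$, obtained by running MOSS [AB09] and recommending the arm played in a random round. Malek et al. [MAC23] handle an unknown graph by assuming an additive reward. Xiong and Chen [XC23] give gap-dependent bounds using observations of the other variables. Variables that can be seen but not set, the reverse of our setting, are studied in [LB19, EKG26].

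Several of our tools are borrowed. Replacing mechanisms in topological order underlies the simulation lemma [KS02], and testing a gate with its inputs fixed appears in [AACW09, AAC+09]. Testing and eliminating optimistic hypotheses follows Jiang et al. [JKA+17]. Our interpolation within a layer is Owen's diagonal integral [Owe72]. The arcsine distribution and its score are adapted from Tardos's fingerprinting codes [Tar08]. The lower bounds use combination locks and the standard change of measure [LS20].

## 2 Notation and Preliminaries

Let $\mathcal G$ be a directed acyclic graph on Bernoulli variables $V_1,\dots,V_N$, indexed in topological order, with reward $V_N$. Write $\mathrm{Pa}(i)$ for the parents of $i$, and assume $|\mathrm{Pa}(i)|\le d$. The *layer* $\mathrm{lay}(i)\in\{1,\dots,D\}$ is the number of vertices on the longest path ending at $i$. Parents lie in strictly earlier layers.

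A *row* is a pair $r=(i,z)$ with $z\in\{0,1\}^{\mathrm{Pa}(i)}$. The number $M$ of rows satisfies $N\le M\le2^dN$. The unknown tables form a vector $p\in[0,1]^M$, where $p_{(i,z)}$ is the probability that $V_i=1$ when its parents equal $z$.

An intervention is a vector $I\in\{0,1,*\}^N$, where $*$ leaves a variable free. Let $\mu_q(I)$ be the mean reward under $I$ when the tables are $q$, and put $\mu=\mu_p$. We formally allow $I_N\ne*$. In that case $\mu_q(I)=I_N$ and no real experiment is needed.

In round $t$ the learner chooses any intervention $I_t$, based on the past, and sees only $Y_t\sim\mathrm{Bernoulli}(\mu(I_t))$. Finally it outputs $A_T\in\mathcal A$. With $A^*$ an optimal member of $\mathcal A$, the simple regret is
$$R_T=\mathbb E[\mu(A^*)-\mu(A_T)].$$

Let $I^{i\leftarrow v}$ be $I$ with coordinate $i$ replaced by $v$, and put $\partial_i(I)=\mu(I^{i\leftarrow1})-\mu(I^{i\leftarrow0})$. Suppose $I$ fixes $\mathrm{Pa}(i)$ to $z$, and let $r=(i,z)$. Leaving $V_i$ free is then equivalent to setting it by an independent coin of bias $p_r$. Hence, for every $u\in[0,1]$,
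$$u\,\mu(I^{i\leftarrow1})+(1-u)\,\mu(I^{i\leftarrow0})-\mu(I^{i\leftarrow*})=(u-p_r)\,\partial_i(I).\tag{1}$$
Also, coupling two networks vertex by vertex gives
$$|\mu_q(I)-\mu_{q'}(I)|\le N\|q-q'\|_\infty.\tag{2}$$

## 3 Finding a Near-Optimal Intervention via Sweeping

To test candidate tables $q$ on a target $A$, we simulate the early layers using $q$, impose the simulated values on the real system, and let it run the later layers. In the boundary layer, each vertex is independently simulated or left free.

**Definition 1 (Sweep).** Let $q\in(0,1)^M$ and let $A$ be an intervention. Draw the following independently:

- a simulated assignment $X\in\{0,1\}^N$ from the tables $q$ under $A$;
- a uniformly random layer $S\in\{1,\dots,D\}$;
- a number $\rho\in(0,1)$ with density $1/(\pi\sqrt{\rho(1-\rho)})$.

Given these, draw independent coins $\xi_i\sim\mathrm{Bernoulli}(\rho)$. The *sweep* for $(q,A)$ is the intervention
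$$I_i=\begin{cases}X_i&\text{if }\mathrm{lay}(i)<S,\text{ or if }\mathrm{lay}(i)=S\text{ and }\xi_i=1,\\ A_i&\text{otherwise.}\end{cases}$$

For $r=(i,z)$, put $\omega_r=\mathbb P[X_{\mathrm{Pa}(i)}=z]$. Call $r$ *active* if $A_i=*$ and $\omega_r>0$. For an active row and a trial value $u\in[0,1]$, define the *score*
$$\psi_r(u)=\frac{\pi D}{\sqrt{\omega_r}}\;\mathbb I[S=\mathrm{lay}(i),\,X_{\mathrm{Pa}(i)}=z]\;\sqrt{\rho(1-\rho)}\left(\frac{\xi_i\,\gamma}{\rho}-\frac{1-\xi_i}{1-\rho}\right),\tag{3}$$
where $\gamma=u/q_r$ if $X_i=1$ and $\gamma=(1-u)/(1-q_r)$ if $X_i=0$.

The learner can compute every score from its own random choices. We will see that $\mathbb E[\psi_r(u)Y]$ is an affine function of $u$ that vanishes at $u=p_r$. One batch of sweeps therefore tests all active rows, much as one covering set does under full observation.

The variance of the score is small when $\gamma$ is bounded, so we test values of $u$ on the same scale as $q_r$. Set
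$$\Lambda=\lceil\log_2T\rceil,\qquad\tau=\frac{16000\,MD\Lambda^3}{T},\qquad J=\lceil\log_4(M/\tau)\rceil .$$
If $\tau\ge1$, the algorithm returns an arbitrary target. Otherwise $M\le T$ and $1\le J\le\Lambda$. The *cells* are the intervals $[2^{-c-1},2^{-c}]$ for $1\le c\le J$, together with their reflections about $1/2$. These $2J$ cells cover $[2^{-J-1},1-2^{-J-1}]$. If $u$ and $q_r$ share a cell, then $\gamma\le2$.

The algorithm works in phases. Each phase tests an optimistic candidate with growing batches, until it has refuted enough rows to pay for the samples used.

---

**Algorithm 1: Sweeping Interventions**

**Input:** graph $\mathcal G$, target set $\mathcal A$, horizon $T$.

1. For each row $r$ and cell $\Gamma$, initialize the interval $Q_{r,\Gamma}=\Gamma$.
2. Start a phase. Choose $(q,A)$ maximizing $\mu_q(A)$ subject to $A\in\mathcal A$ and $q_r\in\bigcup_\Gamma Q_{r,\Gamma}$ for all $r$. For each $r$, pick a cell $\Gamma(r)$ with $q_r\in Q_{r,\Gamma(r)}$.
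3. For $j=1,\dots,J$, with $\alpha=2^{-j}$:
   - (a) Perform $n_j=2000D\Lambda4^j$ independent sweeps for $(q,A)$. If this would exceed the horizon, return an arbitrary target instead.
   - (b) For each active $r$ and each endpoint $u$ of $\Gamma(r)$, split the $n_j$ values of $\psi_r(u)Y$ into $25\Lambda$ equal groups. Let $\widehat\phi_r(u)$ be a median of the group means. Extend $\widehat\phi_r$ affinely to $\Gamma(r)$.
   - (c) Let $F$ be the set of active rows with $|\widehat\phi_r(q_r)|\ge10\alpha$. If $|F|\ge\tau4^j$, *trim* $Q_{r,\Gamma(r)}$ for each $r\in F$ by keeping only the points $u$ with $|\widehat\phi_r(u)|\le2\alpha$, and go to Line 2.
4. Return $A$.

---

**Theorem 1.** *Let $\mathcal G$ have $N$ vertices, $M$ rows, in-degree at most $d$ and depth $D$. For all tables, all target sets and all $T\ge2$, Algorithm 1 observes only rewards and achieves*
$$R_T=O\left(\sqrt{\frac{MND}{T}}\,\log^2T\right)=O\left(\sqrt{\frac{2^dN^2D}{T}}\,\log^2T\right).$$

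### 3.1 Regret Analysis

Fix $(q,A)$, and write $\mathbb E_{s,\rho}$ for expectation over the sweep given $S=s$ and $\rho$. For an active row $r=(i,z)$, define
$$g_r=\int_0^1\mathbb E_{\mathrm{lay}(i),\rho}\Big[\mathbb I[X_{\mathrm{Pa}(i)}=z]\,\partial_i(I)\Big]d\rho,\qquad\phi_r(u)=\frac{(u-p_r)\,g_r}{\sqrt{\omega_r}}.$$
Since $|g_r|\le\omega_r$, the slope of $\phi_r$ is at most $1$ in absolute value. Sums over $r$ below range over active rows.

The first lemma shows that the functions $\phi_r$ account for the whole prediction error of $q$. The second shows that they can all be estimated from the same rewards.

**Lemma 1.** *We have*
$$\mu_q(A)-\mu(A)=\sum_r\sqrt{\omega_r}\,\phi_r(q_r)\le\Big(N\sum_r\phi_r(q_r)^2\Big)^{1/2}.$$

*Proof.* Let $H_s(\rho)=\mathbb E_{s,\rho}[\mu(I)]$, a polynomial in $\rho$. By Definition 1,
$$H_1(0)=\mu(A),\qquad H_s(1)=H_{s+1}(0),\qquad H_D(1)=\mathbb E[X_N]=\mu_q(A).$$
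Thus $\mu_q(A)-\mu(A)=\sum_s\int_0^1H_s'(\rho)\,d\rho$.

Fix $s$, and condition on the values of $X$ in earlier layers. The only coordinates of $I$ that remain random are those $i$ in layer $s$ with $A_i=*$. These are independent. With $r=(i,X_{\mathrm{Pa}(i)})$, coordinate $i$ takes the values $1,0,*$ with probabilities $\rho q_r$, $\rho(1-q_r)$, $1-\rho$.

Differentiate this product law in $\rho$. The parents of $i$ are all fixed by $I$, so the term for $i$ is the expectation of the left side of (1) with $u=q_r$. Removing the conditioning gives
$$H_s'(\rho)=\sum_{r=(i,z):\ \mathrm{lay}(i)=s}(q_r-p_r)\,\mathbb E_{s,\rho}\Big[\mathbb I[X_{\mathrm{Pa}(i)}=z]\,\partial_i(I)\Big].$$
Integrating and summing over $s$ proves the identity. The inequality follows from Cauchy–Schwarz and $\sum_r\omega_r\le N$. ∎

**Lemma 2.** *Let $r$ be active, let $u$ share a cell with $q_r$, and let $Y$ be the reward observed under a sweep. Then*
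$$\mathbb E[\psi_r(u)Y]=\phi_r(u),\qquad\mathbb E[(\psi_r(u)Y)^2]\le20D.$$

*Proof.* Let $r=(i,z)$. Condition on $S=\mathrm{lay}(i)$, on $\rho$, on values of $X$ in earlier layers with $X_{\mathrm{Pa}(i)}=z$, and on $(X_{i'},\xi_{i'})$ for the other vertices $i'$ of the layer. This determines $I$ outside coordinate $i$. The bits $X_i$ and $\xi_i$ remain independent, with biases $q_r$ and $\rho$.

The factor $\gamma$ changes the bias of $X_i$ from $q_r$ to $u$. Hence the conditional mean of
$$\left(\frac{\xi_i\gamma}{\rho}-\frac{1-\xi_i}{1-\rho}\right)Y$$
is the left side of (1), which equals $(u-p_r)\partial_i(I)$. On removing the conditioning, the factor $\pi D\sqrt{\rho(1-\rho)}$ in (3) cancels the probability $1/D$ of the layer and the density of $\rho$. What remains is $\phi_r(u)$.

Under the same conditioning, $\mathbb E[\gamma^2]\le2\,\mathbb E[\gamma]=2$, so
$$\rho(1-\rho)\,\mathbb E\left[\left(\frac{\xi_i\gamma}{\rho}-\frac{1-\xi_i}{1-\rho}\right)^2\right]=(1-\rho)\,\mathbb E[\gamma^2]+\rho\le2.$$
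The indicator in (3) has probability $\omega_r/D$. Therefore $\mathbb E[\psi_r(u)^2]\le2\pi^2D\le20D$, and $Y^2\le1$ finishes the proof. ∎

From now on assume $\tau<1$. Let $\mathcal E$ be the event that, in every batch performed, $|\widehat\phi_r-\phi_r|\le\alpha$ on $\Gamma(r)$ for every active row $r$.

**Lemma 3.** $\mathbb P[\mathcal E]\ge1-2/T$.

*Proof.* Given the past, the samples in a batch are independent and identically distributed. Each group has $80D/\alpha^2$ samples. By Lemma 2 and Chebyshev's inequality, its mean errs by more than $\alpha$ with probability at most $1/4$.

A median errs by more than $\alpha$ only if at least half of the groups do. By Hoeffding's inequality, this has probability at most $e^{-25\Lambda/8}\le T^{-3}$. There are at most $T$ batches, each with at most $2M\le2T$ medians, so a union bound handles all endpoints. An affine error that is at most $\alpha$ at both endpoints of a cell is at most $\alpha$ throughout it. ∎

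Let $\bar p_r$ be the point of $[2^{-J-1},1-2^{-J-1}]$ nearest to $p_r$.

**Lemma 4.** *On $\mathcal E$, the vector $\bar p$ is always feasible in Line 2, and the algorithm reaches Line 4 within $T$ rounds.*

*Proof.* In every batch, $|\phi_r(\bar p_r)|\le2^{-J-1}\le\alpha$. If $\bar p_r$ lies in an interval being trimmed, then $|\widehat\phi_r(\bar p_r)|\le2\alpha$ and it survives. This proves feasibility.

Next consider a trim after which some point $u$ survives. The affine function $\widehat\phi_r$ varies by at least $8\alpha$ between $u$ and $q_r$, both of which lie in the old interval. It varies by at most $4\alpha$ over the new interval. So the length is at least halved. Moreover $|\phi_r(q_r)-\phi_r(u)|\ge6\alpha$, so the old length was at least $6\cdot2^{-J}$.

Cells have length at most $1/4$. Each interval is therefore trimmed at most $J$ times, counting a possible last trim that empties it. The total number of trims is at most $2MJ^2$.

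A phase that ends by trimming at scale $j$ uses at most
$$\frac43n_j\le\frac{8000}{3}\cdot\frac{D\Lambda|F|}{\tau}$$
rounds, and makes $|F|\ge1$ trims. All such phases together use at most $\frac{16000}{3}MD\Lambda^3/\tau=T/3$ rounds. Since $4^J\le4M/\tau$, one further phase needs at most $\frac43n_J\le2T/3$ rounds. Thus the horizon check in Line 3(a) never triggers, and some phase reaches Line 4. ∎

### 3.2 Proof of Theorem 1

We show that $R_T\le26\sqrt{N\tau\Lambda}+2/T$. This is trivial for $\tau\ge1$. Otherwise assume $\mathcal E$, let $(q,A)$ be the pair of the last phase, and put $e_r=|\phi_r(q_r)|\le1$.

At scale $j$, every row with $e_r\ge11\cdot2^{-j}$ belongs to $F$. The phase made no trim, so there are fewer than $\tau4^j$ such rows. Each $e_r$ either lies in $[11\cdot2^{-j},22\cdot2^{-j})$ for some $1\le j\le J$, or is below $11\cdot2^{-J}$. Hence
$$\sum_re_r^2\le\sum_{j=1}^J\tau4^j\,(22\cdot2^{-j})^2+121M4^{-J}\le605\,\tau\Lambda.$$
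Lemma 1 now gives $\mu_q(A)-\mu(A)\le25\sqrt{N\tau\Lambda}$.

By Lemma 4, the choice in Line 2, and (2),
$$\mu_q(A)\ge\mu_{\bar p}(A^*)\ge\mu(A^*)-N2^{-J}\ge\mu(A^*)-\sqrt{N\tau}.$$
The last step uses $4^{-J}\le\tau/M\le\tau/N$. So the regret on $\mathcal E$ is at most $26\sqrt{N\tau\Lambda}$. By Lemma 3, the complement of $\mathcal E$ contributes at most $2/T$. Substituting the value of $\tau$ proves the theorem. ∎

## 4 A Matching Lower Bound

A sweep tests a whole layer at once, but only one layer per round. This section shows that the resulting factor $D$ cannot be avoided by any algorithm.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $d\ge3$, let $\lambda=d+\lceil2\log_2N\rceil$, and let $4\lambda\le D\le N$. There is a graph with $N$ vertices, in-degree $d$ and depth at most $D$ such that:*

1. *For some target set and every $T$, every reward-only algorithm has, for some tables,*
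$$R_T\ge c\min\left\{1,\sqrt{\frac{2^dN^2D}{\lambda^3T}}\right\}.$$
2. *For each integer $2\le K\le2^dD^2/(64\lambda^2)$, there is a target set of size $K$ for which the same holds with the bound $c\min\{1,\sqrt{K/T}\}$.*

The condition on $D$ is mild. For fixed $d$, a graph in which every vertex has a path to the reward has depth $\Omega(\log N)$.

**Construction.** Put
$$b=d-2,\qquad\Sigma=\{0,1\}^b,\qquad B=2^b,\qquad k=1+\lceil(\lambda-d)/b\rceil,$$
$$h=\lfloor D/(2\lambda)\rfloor,\qquad w=\lfloor N/D\rfloor,\qquad m=wh.$$
Then $B^k\ge BN^2$, $h\ge\max\{2,D/(4\lambda)\}$ and $m\ge N/(8\lambda)$.

A *block* has an input bit $W$ and a secret key $\kappa\in\Sigma^k$. It contains *controls* $C_1,\dots,C_k$, each consisting of $b$ source vertices that equal $0$ unless intervened upon. It also contains *lock vertices* $L_0,\dots,L_k$ and an output $W'$, with mechanisms
$$L_0=1-W,\qquad L_s=L_{s-1}\wedge\big(W\vee\mathbb I[C_s=\kappa_s]\big),$$
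$$\mathbb P[W'=1\mid W,L_k]=\begin{cases}L_k/m&\text{if }W=0,\\1-L_k&\text{if }W=1.\end{cases}$$
We also allow the key $\bot$, for which every test $C_s=\kappa_s$ is false.

Think of $W=1$ as a token. If no token arrives, a correctly opened lock creates one with probability $1/m$. An arriving token is normally passed on. The learner can skip part of the lock by forcing some $L_s$ to $1$, but doing so destroys any arriving token.

Form $w$ chains of $h$ blocks each. A chain starts at a source equal to $0$, and each block's output is the next block's input. A balanced binary tree of OR gates combines the $w$ chain ends into a bit $Z$. The reward has mean $1/4+\beta Z$, for a parameter $\beta\in(0,1/2]$.

The in-degree is $b+2=d$. Since $k\le2+(\lambda-d-1)/b$, a block has $k(b+1)+2\le2\lambda-2$ vertices, and $k+2\le\lambda$. So the graph has at most $(2\lambda-2)m+2w\le N$ vertices, and we pad it with isolated ones. Its depth is at most
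$$h(k+2)+\lceil\log_2w\rceil+2\le(h+1)\lambda\le D.$$
Write $\theta=(\theta_1,\dots,\theta_m)$ for the keys of the blocks, and $\mu_\theta$ for the mean reward function.

### 4.1 Regret Analysis for the Hard Instances

We begin with the change of measure. Let $\theta$ be any random index from a finite set. For each $\theta$, consider two models whose mean rewards $\mu_\theta$ and $\mu'_\theta$ lie in $[1/4,3/4]$ whenever $V_N$ is free. Let $\mathbb P$ and $\mathbb P'$ be the joint laws of $\theta$ and an algorithm's run in the two models.

**Lemma 5.** *For every event $E$,*
$$\mathbb P[E]\le\mathbb P'[E]+\Big(3\sum_{t=1}^T\mathbb E'\big[(\mu_\theta(I_t)-\mu'_\theta(I_t))^2\big]\Big)^{1/2}.$$

*Proof.* By the chain rule, $\mathrm{KL}(\mathbb P'\|\mathbb P)=\sum_t\mathbb E'[\mathrm{kl}(\mu'_\theta(I_t),\mu_\theta(I_t))]$, where $\mathrm{kl}$ is the Bernoulli divergence. Rounds that fix $V_N$ contribute zero. In the others,
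$$\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}\le\frac{16}{3}(x-y)^2.$$
Now apply Pinsker's inequality. ∎

**Lemma 6.** *In the same setting, let $\beta=\min\{\frac12,\frac1{24}\sqrt{K/T}\}$. Suppose that:*

- *under $\mu_\theta$, one target $A_\theta$ beats all others by at least $\beta/2$;*
- *$\mathbb P'[A_T=A_\theta]\le1/2$;*
- *each expectation in the sum of Lemma 5 is at most $12\beta^2/K$.*

*Then $R_T\ge\beta/8$ for some $\theta$.*

*Proof.* Lemma 5 gives $\mathbb P[A_T=A_\theta]\le1/2+6\beta\sqrt{T/K}\le3/4$. So the regret, averaged over $\theta$, is at least $\beta/8$. ∎

Return to the construction, and fix any intervention $I$. The controls of block $j$ take a deterministic value $c_j\in\Sigma^k$. Call the block *intact* if its output and lock vertices are all free. Call it *forced* if its output is free, some lock vertex is fixed, and the last fixed lock vertex is set to $1$. Let $f_j$ be the number of forced blocks after $j$ in its chain.

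The forced blocks of a chain have distinct values of $f_j$, and $m\ge2$. Therefore
$$\sum_{j\text{ forced}}m^{-f_j}\le2w.\tag{4}$$

**Lemma 7.** *Let $\theta\in(\Sigma^k\cup\{\bot\})^m$ with $\theta_j\ne\bot$, and let $\theta^{(j)}$ be $\theta$ with $\theta_j$ replaced by $\bot$. Then*
$$|\mu_\theta(I)-\mu_{\theta^{(j)}}(I)|\le\frac\beta m\Big(\mathbb I[j\text{ intact},\,c_j=\theta_j]+m^{-f_j}\,\mathbb I[j\text{ forced},\,c_{j,k}=\theta_{j,k}]\Big).$$

*Proof.* Under $I$, a block with key $\kappa$ and controls $c$ acts as one of four channels.

| State of the block | $\mathbb P[W'=1]$ if $W=0$ | $\mathbb P[W'=1]$ if $W=1$ |
|---|---|---|
| Output fixed to $v$ | $v$ | $v$ |
| Intact | $\mathbb I[c=\kappa]/m$ | $1$ |
| Output free, last fixed lock vertex is $0$ | $0$ | $1$ |
| Forced, last fixed lock vertex is $L_a$ | $\mathbb I[c_s=\kappa_s\text{ for all }s>a]/m$ | $0$ |

Replacing $\theta_j$ by $\bot$ changes the channel of block $j$ only if one of the two indicators in the statement equals $1$. It then changes the mean of that block's output by at most $1/m$.

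Every later block in the chain maps its input mean to its output mean affinely. The absolute slope is at most $1$, and at most $1/m$ for a forced block. So the mean of the chain's end changes by at most $m^{-1-f_j}$.

The chain ends are independent. Whatever $I$ does to the OR tree and the reward, the mean reward is affine in the mean of this chain's end, with absolute slope at most $\beta$. ∎

### 4.2 Proof of Theorem 2

*Part 1.* Let $\mathcal A$ consist of all interventions that fix the controls and nothing else. Draw the keys independently and uniformly from $\Sigma^k$, and set
$$\beta=\min\left\{\frac12,\sqrt{\frac{Bm^2h}{432\,T}}\right\}.$$
A target that matches $x$ of the $m$ keys has mean reward $\frac14+\beta\big(1-(1-\frac1m)^x\big)$. Its regret is therefore
$$\frac\beta m\sum_{y=x}^{m-1}\Big(1-\frac1m\Big)^y\ge\frac{\beta(m-x)}{em}.\tag{5}$$

Define the *effort* of an intervention on block $j$ as $\eta_j(I)=m^{-2f_j}\,\mathbb I[j\text{ forced}]$. Call $j$ *light* if $\sum_t\eta_j(I_t)\le8T/h$. By (4), the total effort in any run is at most $2wT$. So at most $m/4$ blocks are not light.

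Fix $j$, and modify the algorithm as follows. When its next intervention would raise the effort on $j$ above $8T/h$, it fixes the reward in all remaining rounds and outputs nothing. The modified algorithm outputs a target matching $\theta_j$ exactly when the original does so and $j$ is light.

Apply Lemma 5 to the modified algorithm, with $\mu'_\theta=\mu_{\theta^{(j)}}$. Under $\mathbb P'$, the key $\theta_j$ is independent of the run and of the other keys. So the output matches $\theta_j$ with $\mathbb P'$-probability at most $B^{-k}\le1/4$. The two indicators in Lemma 7 are mutually exclusive, and averaging over $\theta_j$ gives
$$\sum_t\mathbb E'\big[(\mu_\theta(I_t)-\mu'_\theta(I_t))^2\big]\le\frac{\beta^2}{m^2}\left(\frac{T}{B^k}+\frac1B\,\mathbb E'\sum_t\eta_j(I_t)\right)\le\frac{9\beta^2T}{Bm^2h}\le\frac1{48}.$$
Consequently, for the original algorithm,
$$\mathbb P[\,j\text{ is light and }A_T\text{ matches }\theta_j\,]\le\tfrac14+\tfrac14.$$

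Summing over $j$, the expected number of matched keys is at most $m/2+m/4$. By (5), the regret averaged over $\theta$ is at least $\beta/(4e)$. Since $Bm^2h\ge2^dN^2D/(1024\lambda^3)$, Part 1 follows.

*Part 2.* Here $K\le Bh^2\le B^k$. Choose $K$ distinct keys so that no last symbol is used more than $\lceil K/B\rceil$ times. For each chosen key $\kappa$, the target $A_\kappa$ sets the controls of every block to $\kappa$, and the model $\mu_\kappa$ gives every block the key $\kappa$. The reference model $\mu'$ gives every block the key $\bot$.

Draw $\kappa$ uniformly and take $\beta$ as in Lemma 6. The target $A_\kappa$ leads by $\beta(1-(1-1/m)^m)\ge\beta/2$. Under $\mathbb P'$ the run is independent of $\kappa$, so $\mathbb P'[A_T=A_\kappa]=1/K$.

Fix an intervention $I$. Let $x_\kappa$ count the intact blocks with controls $\kappa$. For $\sigma\in\Sigma$, let $y_\sigma$ be the sum of $m^{-f_j}$ over forced blocks with $c_{j,k}=\sigma$. Replacing the keys by $\bot$ one at a time, Lemma 7 gives
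$$|\mu_\kappa(I)-\mu'(I)|\le\frac\beta m\,(x_\kappa+y_{\kappa_k}).$$
We have $\sum_\kappa x_\kappa\le m$, and $\sum_\sigma y_\sigma\le2w$ by (4). Hence
$$\frac1K\sum_\kappa(\mu_\kappa(I)-\mu'(I))^2\le\frac{2\beta^2}{m^2}\left(\frac{m^2}{K}+4w^2\Big(\frac1B+\frac1K\Big)\right)\le\frac{12\beta^2}{K},$$
using $m=wh$, $h\ge2$ and $K\le Bh^2$. Lemma 6 completes the proof. ∎

## 5 Hidden Confounders and Restricted Exploration

Algorithm 1 is adaptive, explores outside $\mathcal A$, and assumes that no two vertices share a hidden cause. Dropping any one of these features can make the graph useless.

**Theorem 3.** *For every $n\ge1$ there is a graph with $N=2n+2$ vertices and in-degree $2$, and a target set of size $2^n$, such that the worst-case reward-only regret is $\Omega(\min\{1,\sqrt{2^n/T}\})$ in each of the following cases:*

1. *Exploration is confined to $\mathcal A$.*
2. *All $T$ interventions are chosen before any reward is seen.*
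3. *Exploration is unrestricted, but one known pair of vertices shares a hidden parent that cannot be intervened upon.*

*Proof.* Take source bits $C_1,\dots,C_n$ that equal $0$ unless intervened upon. Take a chain $Z_0,\dots,Z_n$ with
$$Z_s=Z_{s-1}\wedge\mathbb I[C_s=\theta_s],$$
where $\theta$ is uniform on $\{0,1\}^n$. The reward is a child of $Z_n$. The targets are the $K=2^n$ settings of $C$, and $A_\theta$ sets $C=\theta$. Take $\beta$ as in Lemma 6. We verify its hypotheses in each case.

*Case 1.* Let $Z_0=1$, and give the reward mean $1/4+\beta Z_n$. Then $A_\theta$ leads by $\beta$. In the reference model all tests are false, so the run is independent of $\theta$. A target has different means in the two models only if it is $A_\theta$. Each round therefore contributes $\beta^2/K$.

*Case 2.* Use the same true models. In the reference model, make only the first test false. The run is then independent of $\theta_1$, so $\mathbb P'[A_T=A_\theta]\le1/2$. The two means can differ only when the intervention makes $C=\theta$, and then by at most $\beta$. The interventions are chosen independently of $\theta$, so each round contributes at most $\beta^2/K$.

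*Case 3.* Let $U$ be a hidden fair bit. Put $Z_0=U$, and give the reward mean $1/4+\beta\,\mathbb I[Z_n=U]$. This adds one bidirected edge, between $Z_0$ and the reward.

Consider any intervention that leaves the reward free. If it fixes some $Z_s$, or makes $C\ne\theta$, then $Z_n$ is constant and the mean reward is $1/4+\beta/2$. Otherwise $Z_n=U$ and the mean reward is $1/4+\beta$. So $A_\theta$ leads by $\beta/2$.

In the reference model all tests are false, and the mean is $1/4+\beta/2$ under every such intervention. The run is independent of $\theta$, and each round contributes at most $\beta^2/(4K)$. ∎

## 6 Conclusion and Future Work

Freedom to intervene can replace the ability to observe, at a polynomial cost. For in-degree $d\ge3$ and depth $D\gtrsim d+\log N$, finding an $\varepsilon$-optimal target from rewards alone takes $\widetilde\Theta(2^dN^2D/\varepsilon^2)$ experiments in the worst case. No covering set fixed in advance achieves a polynomial bound, whereas adaptive sweeps achieve the optimal one.

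Three questions remain. Our bounds are tight for the hardest target sets and for those of size up to roughly $2^dD^2$, but we do not determine the dependence on $|\mathcal A|$ in between. The lower bound needs in-degree three, so a better rate may be possible at in-degree two. Finally, it would be useful to identify graph classes on which the optimistic step of Algorithm 1 can be implemented efficiently.
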